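# Noise correlations that exceed signal correlations are beneficial for log-concave neurons encoding Gaussian stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearby sensory neurons usually share both signal and noise, a combination long thought to reduce information. It was recently proposed that noise correlations become beneficial once they exceed signal correlations, on the basis of a small-correlation expansion and of fully Gaussian models. We prove a version of this rule for spiking populations of any size. Neurons are assumed to have jointly Gaussian inputs and log-concave likelihoods, as in standard linear-nonlinear models under Gaussian stimulation. Their noise correlations may be large, stimulus-dependent and of any order. We assign to each neuron a signal and a noise multiple-correlation coefficient, both determined by pairwise statistics. If the noise coefficient is the larger one for every neuron, the population carries at least as much information as the sum of its neurons, and hence as its shuffled version. The underlying inequality is attained by Gaussian pairs at all values of its parameters, and gives a spectral criterion for mosaics in any dimension. For general stimuli, we show that the rule fails when stated with Pearson coefficients. We replace it by two information-based sufficient conditions, valid for every stimulus distribution, and show that their thresholds are optimal.

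## I. Introduction

The responses of sensory neurons fluctuate from trial to trial, and they fluctuate together. These noise correlations tend to be largest between similarly tuned cells, whose signal correlations are also positive [1, 2]. The classical sign rule predicts a benefit when the two correlations have opposite signs, and a loss when they agree and the noise correlations are weak [2, 3]. The arrangement seen in experiments would then be the unfavorable one, although heterogeneous populations were known to escape this conclusion [4, 5].

Mahuas, Buffet, Marre, Ferrari and Mora [6] proposed that the outcome also depends on strength. Noise correlations $\rho_{\rm n}$ should be beneficial whenever they exceed the signal correlations $\rho_{\rm s}$. More generally, strong enough noise correlations should always help unless the signals are perfectly correlated. They supported this with retinal recordings, a second-order expansion for spiking pairs [7], and exact calculations for Gaussian pairs and chains.

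Existing theory does not settle whether this holds in a spiking population. The expansion of [7] is not controlled at strong correlation. The theorems of Hu, Zylberberg and Shea-Brown [3] cover any population size, but concern linear readouts or Gaussian responses, and the synergy analysis of [8] is also Gaussian. Decompositions of the Shannon information apply to spikes [9–11], but do not determine the sign of the total. Recent estimates for thousands of neurons assume that there are no noise correlations [12]. The difficulty is that information depends on correlations of all orders, while only the lowest orders can be measured.

Here we show that higher-order correlations cannot overturn the benefit, provided the neurons have Gaussian inputs and log-concave likelihoods. We bound the gain from below in closed form, using only pairwise statistics. No model of the interactions is needed, and there is no small parameter.

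We first extend $\rho_{\rm s}$ and $\rho_{\rm n}$ to populations, state the bound, and show that it is optimal. We then apply it to large mosaics. Finally we turn to arbitrary stimuli, for which the Pearson rule fails but a threshold on strength survives.

## II. Results

### Signal and noise correlations in a population

A stimulus $\theta$ evokes responses $r=(r_1,\dots,r_n)$. Brackets denote averages, logarithms are natural, and $r_{<i}=(r_1,\dots,r_{i-1})$. Let $I=I(\theta;r)$, and let $I_i=I(\theta;r_i)$, which we assume finite. Shuffling trials replaces $P(r|\theta)$ by $\prod_iP(r_i|\theta)$, with information $I_{\rm sh}$. The noise synergy of [6] is

$$\Delta I=I-I_{\rm sh}=R+\Big(I-\sum_iI_i\Big),\tag{1}$$

where $R=\sum_iI_i-I_{\rm sh}\ge0$ is the redundancy of the shuffled population.

Our main result rests on two assumptions.

**(G)** The response distribution of neuron $i$ depends on $\theta$ only through a scalar drive $\xi_i(\theta)$. The drives are jointly Gaussian, with zero means, unit variances and nonsingular covariance.

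**(L)** For each value of $r_i$, the likelihood $p_i(r_i|\xi_i)$ is a log-concave function of $\xi_i$.

Assumption (G) holds when linearly independent receptive fields filter a Gaussian stimulus. Assumption (L) holds for binary neurons with a logistic or probit nonlinearity, for Poisson neurons with an exponential or softplus nonlinearity [13], and for Gaussian neurons. Neurons need not be alike. The joint distribution $P(r|\theta)$ may be any distribution with these marginals.

Number the neurons in any order, and split each drive as

$$\xi_i=\rho_{{\rm s},i}\,\omega_i+\sqrt{1-\rho_{{\rm s},i}^2}\;\eta_i .\tag{2}$$

Here $\omega_i$ and $\eta_i$ are standard Gaussians, $\rho_{{\rm s},i}\,\omega_i=\langle\xi_i|\xi_{<i}\rangle$, and $\eta_i$ is independent of $\xi_{<i}$. The *signal correlation* $\rho_{{\rm s},i}\in[0,1)$ is the multiple correlation of the drive with the preceding drives. The variable $\eta_i$ is the part of the signal that is new to neuron $i$. Its best estimate from the neuron's own response, and the reliability of that estimate, are

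$$\psi_i=\langle\eta_i\,|\,r_i,\xi_{<i}\rangle,\qquad t_i=\langle\psi_i^2\rangle\in[0,1].$$

The *noise correlation* measures how well the preceding neurons predict $\psi_i$. An *additive predictor* is a sum $\zeta=\sum_{k<i}\zeta_k(r_k,\xi_{<i})$ of square-integrable terms. We set

$$\rho_{{\rm n},i}^2=\frac1{v_i}\left(1-\inf_\zeta\frac{\langle(\psi_i-\zeta)^2\rangle}{t_i}\right),\tag{3}$$

with $\rho_{{\rm n},i}=0$ if $t_i=0$. The normalization is $v_i=1/[1+\kappa_i(1-\rho_{{\rm s},i}^2)]$, where $\kappa_i\ge0$ is any number such that $p_i(r_i|\xi)\,e^{\kappa_i\xi^2/2}$ is log-concave for all $r_i$. One may always take $\kappa_i=0$ and $v_i=1$, and we do so for spiking neurons.

The coefficient $\rho_{{\rm n},i}$ lies in $[0,1]$, vanishes after shuffling, and involves the responses only through the pair distributions $P(r_k,r_l|\theta)$. For Gaussian neurons, with the largest $\kappa_i$, it is exactly the multiple correlation of the noise. For binary neurons and any $k<i$,

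$$\rho_{{\rm n},i}\ \ge\ \frac{\big|\langle w_i^2\,{\rm Cov}(r_i,r_k|\theta)\rangle\big|}{\sqrt{\langle w_i^2\,{\rm Var}(r_i|\xi_{<i})\rangle\,\langle w_i^2\,{\rm Var}(r_k|\theta)\rangle}},\tag{4}$$

where $w_i(\xi_{<i})$ is the change in $\psi_i$ caused by a spike (see Methods). The right-hand side is a weighted Pearson noise correlation, except that the variance of neuron $i$ also includes its new signal.

### Noise correlations that exceed signal correlations enhance information

Define

$$F(t,\rho)=\frac12\log\left(1+\frac{t\rho^2}{1-\rho^2}\right).$$

**Theorem 1.** *Assume (G) and (L). For every population size, every ordering of the neurons, and every joint response distribution,*

$$\Delta I\ \ge\ R+\sum_{i=1}^n\big[F(t_i,\rho_{{\rm n},i})-F(t_i,\rho_{{\rm s},i})\big].\tag{5}$$

*In particular, if $\rho_{{\rm n},i}\ge\rho_{{\rm s},i}$ for all $i$, then $I\ge\sum_iI_i\ge I_{\rm sh}$. If in addition $\rho_{{\rm n},i}>\rho_{{\rm s},i}$ for some $i$, then $\Delta I>0$.*

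The two terms have a simple meaning (see Methods). Neuron $i$ spends at most $F(t_i,\rho_{{\rm s},i})$ of its information on signals that drive the preceding neurons. In return, those neurons reveal part of its noise, which yields at least $F(t_i,\rho_{{\rm n},i})$ of extra information about $\eta_i$. The nonlinearity and the spiking statistics enter both terms through the same number $t_i$. This is why they drop out of the comparison.

**Proposition 1.** *(a) For all $t,\rho_{\rm s},\rho_{\rm n}\in(0,1)$, there is a Gaussian pair whose second neuron has these parameters and for which (5) is an equality.*

*(b) For all $0<\rho<\rho_{\rm s}<1$, there are binary pairs satisfying (G) and (L), with $\rho_{{\rm s},2}=\rho_{\rm s}$ and $\rho_{{\rm n},2}$ arbitrarily close to $\rho$, for which $\Delta I<0$.*

By (a), the summand in (5) cannot be increased at any value of its arguments. By (b), the threshold $\rho_{\rm n}=\rho_{\rm s}$ cannot be lowered for spiking neurons either. Appendix A extends Theorem 1 to vector drives, and thus to entire spike trains with refractoriness or bursting.

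### Spectral criterion for large mosaics

Place identical neurons on the lattice $\mathbb Z^d$, with jointly stationary drives and responses. Order the sites lexicographically, and let $\xi_{<i}$ stand for all preceding drives on the infinite lattice. Then $t_i=t$ is the same at all sites, and $\psi_i$ is a stationary field.

Let $S(k)$ and $N(k)$, with $k\in[-\frac12,\frac12]^d$, be the spectral densities of the unit-variance fields $\xi_i$ and $\psi_i/\sqrt t$. Correlations between distinct $\psi_i$ come only from shared noise, so shuffling makes $N$ flat.

**Corollary 1.** *Assume (G) and (L) on every finite set of sites, $t>0$, and $\int\log S\,dk>-\infty$. Put*

$$\rho_{\rm s}^2=1-e^{\int\log S\,dk},\qquad\rho_{\rm n}^2=1-e^{\int\log N\,dk}.$$

*For cubes of $n\to\infty$ neurons,*

$$\liminf\frac{\Delta I}{n}\ \ge\ F(t,\rho_{\rm n})-F(t,\rho_{\rm s}).$$

*The noise synergy therefore grows at least linearly with $n$ whenever*

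$$\int\log N(k)\,dk<\int\log S(k)\,dk .\tag{6}$$

Condition (6) says that the noise spectrum is less flat than the signal spectrum. It does not matter whether the two spectra peak at the same frequencies, or how correlations decay with distance.

### Arbitrary stimuli

Natural images are often modeled as Gaussian given a context, such as contrast [14]. Suppose that (G) and (L) hold, after standardizing the drives, given each value of a discrete context $c(\theta)$. The chain rule then gives $\Delta I\ge\langle\Delta I_c\rangle-H(c)$, where $H$ is the entropy and each $\Delta I_c$ obeys (5). An extensive gain thus survives any context of subextensive entropy.

Without some restriction on the stimulus, however, the rule is false.

**Proposition 2.** *For every $0<\rho_{\rm n}<1/2$, there is a pair of binary neurons responding to four stimuli such that the Pearson noise correlation equals $\rho_{\rm n}$ for each stimulus, the Pearson correlation of the mean responses satisfies $0<\rho_{\rm s}<2\rho_{\rm n}^2$, and $\Delta I<0$.*

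Noise correlations can therefore be detrimental while exceeding signal correlations by any factor. Rare, strong stimuli can dominate the variance while carrying almost no information.

We now drop (G) and (L), and measure signal overlap by information. Let $x_i(\theta)$ be any variable that determines the response distribution of neuron $i$, such as the firing probability of a binary neuron. Define

$$J^{\rm s}_i=I(x_i;r_{<i}),\qquad J^{\rm n}_i=I(r_i;r_{<i}\,|\,\theta).$$

Call a variable $f$ *sub-Gaussian* if $\langle e^{\lambda(f-\langle f\rangle)}\rangle\le e^{\lambda^2/2}$ for all real $\lambda$. Choose a centered feature $f_i(x_i)$ that is sub-Gaussian both unconditionally and given $r_i$. By Hoeffding's lemma, any feature confined to an interval of length 2 qualifies. So does the drive of a log-concave neuron if it is marginally standard Gaussian, by Eq. (9) below. With $u_i=\langle f_i|r_i\rangle$, set

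$$A_i=\langle u_i^2\rangle,\qquad B_i=2J_i^{\rm s},\qquad\varrho_i^2=\frac{{\rm Var}\,\langle u_i|r_{<i}\rangle}{A_i}.$$

$A_i$ measures what the neuron knows about its own signal, and $B_i$ what the preceding neurons know about it. The coefficient $\varrho_i$ is their total correlation with neuron $i$, due to both signal and noise.

**Theorem 2.** *For any stimulus distribution and any responses, suppose that for all $i$*

$$B_i<A_i\qquad\text{and}\qquad\varrho_i^*\equiv\frac{2\sqrt{A_iB_i}}{A_i+B_i}\le\varrho_i<1 .$$

*Then*

$$\Delta I\ \ge\ R+\sum_i\frac{A_i+B_i}{2(1-\varrho_i^2)}\;\varrho_i\,(\varrho_i-\varrho_i^*)\ \ge\ 0.\tag{7}$$

*Conversely, every point $(B/A,\varrho)\in(0,\infty)\times(0,1)$ that violates these conditions is a limit of the parameters $(B_2/A_2,\varrho_2)$ of pairs with $\Delta I<0$.*

Equation (7) has the shape of the approximation $\Delta I\approx\frac\alpha2\rho_{\rm n}(\rho_{\rm n}-\rho_{\rm n}^*)$ of [6]. For two identical, weakly driven Gaussian neurons, $B/A\to\rho_{\rm s}^2$. The condition $B<A$ thus generalizes the exclusion of perfectly correlated signals.

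For binary neurons, there is also a criterion that needs no choice of feature and involves the noise dependence directly.

**Theorem 3.** *For any population of binary neurons and any stimulus distribution,*

$$\Delta I\ \ge\ R+\sum_i\frac{I_i\,J_i^{\rm n}-8J_i^{\rm s}}{4+I_i}.\tag{8}$$

*Hence $\Delta I\ge0$ whenever $I_iJ_i^{\rm n}\ge8J_i^{\rm s}$ for all $i$. This implication fails, already for pairs, if 8 is replaced by any smaller constant.*

## III. Discussion

Theorem 1 establishes the principle proposed in [6] for a standard class of spiking models, and differs from earlier work in three ways. First, it concerns the Shannon information of discrete responses, rather than a linear or Gaussian surrogate [3–5, 8]. Second, it holds at any correlation strength and population size, unlike the expansions of [7, 9]. Third, it requires no assumption about correlations beyond pairs.

The last point has a practical consequence. Once the term $R\ge0$ is dropped, the bound (5) requires only single-neuron models and $n$ regressions. Any particular predictor gives a lower bound on $\rho_{{\rm n},i}$, so a poor choice of predictor only makes the conclusion more conservative. The entropy of the population never has to be estimated.

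There is no conflict with information-limiting correlations [15]. When neurons outnumber the dimensions of a linearly filtered stimulus, some drives are determined by the others, and (G) fails. Theorem 1 applies to high-dimensional stimuli, which is the regime singled out in [6].

Several ingredients of the proofs are classical. Treating one neuron at a time through the chain rule is a standard method of information theory [16]. Our bound on the cost of signal correlations is an instance of Efroimovich's inequality [17]. What is new, to our knowledge, is the matching bound on the gain from noise correlations. Lemma 2 below is a quantitative form of the weak transitivity property of binary variables [18].

Our conditions are sufficient, and optimal in the senses stated, but they are not necessary for a given population. They ignore signs, and so complement the sign rule. For very reliable spiking neurons, (3) can be much smaller than the Pearson coefficient, and the criterion is then conservative. We do not know whether (L) is needed for the conclusion $\Delta I\ge0$. Whether the retina satisfies (6) is a question for experiments.

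## IV. Methods

### Two classical inequalities

*Gaussian domination.* Suppose $X\in\mathbb R^d$ has density proportional to $e^{-|x|^2/2v}$ times a log-concave function, and let $G\sim\mathcal N(0,v\mathbb I)$. Hargé's theorem [19] states that

$$\langle\phi(X-\langle X\rangle)\rangle\le\langle\phi(G)\rangle\quad\text{for every convex }\phi.\tag{9}$$

By Strassen's theorem [20], $X$ and $G$ can then be coupled so that $\langle G|X\rangle=X-\langle X\rangle$.

**Lemma 1.** *For such an $X$ and any random variable $U$,*

$$I(X;U)\ge-\tfrac12\log\det\big(\mathbb I-v^{-1}{\rm Cov}\,\langle X|U\rangle\big).$$

*Proof.* Draw $G$ from the coupling, independently of $U$ given $X$. Then $\langle G|U\rangle=\langle X|U\rangle-\langle X\rangle$, so $G-\langle G|U\rangle$ has covariance $v\mathbb I-{\rm Cov}\langle X|U\rangle$. Gaussians maximize entropy at fixed covariance, so $I(G;U)$ is at least the stated bound. Data processing gives $I(X;U)\ge I(G;U)$. ∎

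*Stam's inequality.* A smooth density on $\mathbb R^d$ with finite variance and finite Fisher information matrix $\mathcal J$ has differential entropy at least $\frac12\log[(2\pi e)^d/\det\mathcal J]$ [21].

### Proof of Theorem 1

*Decomposition.* Write $W_i=\xi_{<i}$. The chain rule over the drives gives

$$I\ge\sum_iI(\xi_i;r\,|\,W_i)=\sum_i\big[I(\xi_i;r_i|W_i)+I(\eta_i;r\,|\,r_i,W_i)\big].$$

Since $r_i$ depends on $\theta$ only through $\xi_i$, we have $I(\xi_i;r_i|W_i)=I_i-I(W_i;r_i)$. Therefore

$$I-\sum_iI_i\ \ge\ \sum_i\big[\Gamma_i-I(W_i;r_i)\big],\qquad\Gamma_i=I(\eta_i;r\,|\,r_i,W_i).\tag{10}$$

We bound the two terms separately, dropping the index $i$ except on $r_i$ and $p_i$.

*Cost of signal correlations.* We claim that $I(W;r_i)\le F(t,\rho_{\rm s})$. Both sides vanish if $\rho_{\rm s}=0$, so assume $\rho_{\rm s}>0$ and put $\sigma^2=1-\rho_{\rm s}^2$. The law of $r_i$ given $W$ depends only on $\omega$:

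$$\bar p(r_i|\omega)=\int p_i(r_i|\xi)\,\frac{e^{-(\xi-\rho_{\rm s}\omega)^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}}\,d\xi .$$

A log-concave function grows at most exponentially, so we may differentiate under the integral. This gives

$$\partial_\omega\log\bar p(r_i|\omega)=\frac{\rho_{\rm s}}{\sigma}\,\psi .$$

The posterior density of $\omega$ given $r_i$ thus has logarithmic derivative $-\omega+(\rho_{\rm s}/\sigma)\psi$. Since $\langle\omega\psi\rangle=\langle\omega\eta\rangle=0$, its Fisher information has average

$$\langle\mathcal J(r_i)\rangle=1+t\rho_{\rm s}^2/\sigma^2 .$$

Stam's and Jensen's inequalities now give

$$I(W;r_i)=I(\omega;r_i)\le\tfrac12\langle\log\mathcal J(r_i)\rangle\le F(t,\rho_{\rm s}).\tag{11}$$

*Gain from noise correlations.* We claim that $\Gamma\ge F(t,\rho_{\rm n})$. We may assume $t>0$. Let $\hat\eta=\langle\eta|r,W\rangle$ and $\tau=\langle\hat\eta^2\rangle\le1$.

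For $k<i$, the average of $\zeta_k(r_k,W)$ at fixed $\theta$ is a function of $W$, because the law of $r_k$ is set by $\xi_k$. The variable $\eta$ is a centered function of $\theta$ that is independent of $W$. Hence

$$\langle\eta\,\zeta\rangle=0\quad\text{for every additive predictor }\zeta.$$

This uses only single-neuron distributions. It remains true when $\eta$ modulates the correlations among the preceding neurons.

It follows that $t=\langle\eta\psi\rangle=\langle\eta(\psi-\zeta)\rangle=\langle\hat\eta(\psi-\zeta)\rangle$. By Cauchy–Schwarz and (3), $t^2\le\tau\,t\,(1-v\rho_{\rm n}^2)$, so

$$\tau\ \ge\ \frac{t}{1-v\rho_{\rm n}^2}.\tag{12}$$

Given $(r_i,W)$, the variable $\eta$ has mean $\psi$ and density proportional to $e^{-\eta^2/2}p_i(r_i|\rho_{\rm s}\omega+\sigma\eta)$. By the definition of $v$, this is $e^{-\eta^2/2v}$ times a log-concave function. Equation (9) gives $1-t=\langle(\eta-\psi)^2\rangle\le v$.

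Apply Lemma 1 conditionally on $(r_i,W)$, with $U=r$, and average using the convexity of $-\log$. Since $\langle(\hat\eta-\psi)^2\rangle=\tau-t$, we obtain

$$1-e^{-2\Gamma}\ \ge\ \frac{\tau-t}{v}\ \ge\ \frac{t\rho_{\rm n}^2}{1-v\rho_{\rm n}^2}\ \ge\ \frac{t\rho_{\rm n}^2}{1-(1-t)\rho_{\rm n}^2}=1-e^{-2F(t,\rho_{\rm n})}.$$

The second inequality is (12), and the third is $v\ge1-t$. This proves the claim. Together with (1), (10) and (11), it gives (5). The remaining statements follow because $F$ is strictly increasing in $\rho$ for $t>0$. ∎

### Properties of the noise correlation coefficient

*Range and shuffling.* Equation (12) and $\tau\le1$ give $v\rho_{\rm n}^2\le1-t\le v$, so $\rho_{\rm n}\le1$. Since $\langle\zeta|\theta\rangle$ is a function of $W$ and $\langle\psi|W\rangle=0$, we have $\langle\psi\zeta\rangle=\langle{\rm Cov}(\psi,\zeta|\theta)\rangle$. This vanishes after shuffling.

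*Binary neurons.* Here $\psi_i=w_i\,(r_i-\langle r_i|\xi_{<i}\rangle)$. Taking $\zeta=\lambda w_i(r_k-\langle r_k|\theta\rangle)$ in (3) and optimizing $\lambda$ gives (4).

*Gaussian neurons.* Let $r_i=g_i\xi_i+z_i$, where the $z_i$ are jointly Gaussian, have unit variance, and are independent of $\theta$. Take $\kappa_i=g_i^2$ and put $s=g_i^2(1-\rho_{{\rm s},i}^2)$. Then

$$\psi_i=\frac{\sqrt s\,(\sqrt s\,\eta_i+z_i)}{1+s},\qquad t_i=\frac s{1+s},\qquad v_i=1-t_i .$$

The best predictor of $\psi_i$ is linear in $z_{<i}$. Hence $\rho_{{\rm n},i}$ is the multiple correlation of $z_i$ with $z_{<i}$.

### Proof of Proposition 1

*Gaussian pair.* Take correlations $\rho_{\rm s}$ for the drives and $\rho_{\rm n}$ for the noise. Choose the gains so that $g_2^2(1-\rho_{\rm s}^2)=t/(1-t)$ and $g_1=g_2\rho_{\rm s}/\rho_{\rm n}$. Then

$$r_2-\rho_{\rm n}r_1=\sqrt{t/(1-t)}\;\eta_2+(z_2-\rho_{\rm n}z_1),$$

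and both terms on the right are independent of $(\xi_1,r_1)$. Therefore

$$I-I_1=\tfrac12\log\Big(1+\frac{t}{(1-t)(1-\rho_{\rm n}^2)}\Big)=F(t,\rho_{\rm n})-\tfrac12\log(1-t).$$

Likewise $I_2=\frac12\log(1+g_2^2)=F(t,\rho_{\rm s})-\frac12\log(1-t)$. Subtracting gives equality in (5), since the first neuron contributes zero.

*Binary pair.* Let $r_i={\rm sign}(g\xi_i+z_i)$, with ${\rm Corr}(z_1,z_2)=\sin(\pi\rho/2)$. The average $\langle r_1r_2|\theta\rangle$ is a smooth even function of $g\xi$, equal to $\rho$ at zero. Hence

$$P(r|\theta)=\tfrac14\Big[1+\rho\,r_1r_2+g\sqrt{2/\pi}\,(r_1\xi_1+r_2\xi_2)\Big]+O(g^2|\xi|^2).$$

The expansion $x\log x=(x-1)+\frac12(x-1)^2+O(|x-1|^3)$ holds uniformly for $x\ge0$. It gives

$$I=\frac12\sum_r\frac{{\rm Var}\,P(r|\theta)}{P(r)}+O(g^3)=\frac{2g^2}{\pi}\,\frac{1-\rho\rho_{\rm s}}{1-\rho^2}+O(g^3).$$

Shuffling sets $\rho=0$, so

$$\Delta I=\frac{2g^2}{\pi}\,\frac{\rho(\rho-\rho_{\rm s})}{1-\rho^2}+O(g^3),$$

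which is negative for small $g$. As $g\to0$, $\psi_2/\sqrt{t_2}\to{\rm sign}\,z_2$ in mean square. Its conditional mean given $(r_1,\xi_1)$ tends to $\rho\,{\rm sign}\,z_1$, so $\rho_{{\rm n},2}\to\rho$. ∎

### Proof of Corollary 1

The proof of Theorem 1 uses only two properties of the $W_i$: they consist of functions of $\theta$ that are jointly Gaussian with the drives, and $W_i$ contains $W_{i-1}$ and $\xi_{i-1}$. It therefore applies to a finite cube with $W_i$ the infinite lexicographic past.

The Helson–Lowdenslager theorem [22] concerns a stationary field on $\mathbb Z^d$. It states that the mean squared error of the best linear prediction from the lexicographic past is $\exp\int\log f\,dk$, where $f$ is the density of the absolutely continuous part of the spectrum. Applied to $\xi$, it gives $\rho_{{\rm s},i}=\rho_{\rm s}$.

Applied to $\psi$, it shows that for any $\epsilon>0$ some finite linear combination of preceding $\psi_k$ explains a fraction at least $\rho_{\rm n}^2-\epsilon$ of the variance of $\psi_i$. This combination is an additive predictor. It uses only neurons of the cube, except at $o(n)$ boundary sites, each of which contributes at least $-F(t,\rho_{\rm s})$ to (5). Let $n\to\infty$, then $\epsilon\to0$. ∎

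### Proof of Proposition 2

Write $\rho=\rho_{\rm n}$, and choose $\gamma\in(\rho^2,1)$ with $2\gamma/(1+\gamma^2)<2\rho^2$. The firing probabilities are $\epsilon(a_1,a_2)$. The pair $(a_1,a_2)$ equals $(M,\gamma M)$ or $(\gamma M,M)$, each with probability $M^{-3/2}$. Otherwise it equals $(1,1)$ or $(2,2)$, with equal probabilities.

Impose Pearson correlation $\rho$ at each stimulus. The patterns 11, 10 and 01 then have probabilities $\epsilon a_{12}$, $\epsilon(a_1-a_{12})$ and $\epsilon(a_2-a_{12})$ up to $O(\epsilon^2)$, where $a_{12}=\rho\sqrt{a_1a_2}$. These are positive for small $\epsilon$, because $\gamma>\rho^2$. With $E(a)=\langle a\log a\rangle-\langle a\rangle\log\langle a\rangle$,

$$\lim_{\epsilon\to0}\frac{\Delta I}{\epsilon}=E(a_{12})+E(a_1-a_{12})+E(a_2-a_{12})-E(a_1)-E(a_2).$$

As $M\to\infty$, the two rare stimuli drop out of each $E$, since $M^{-1/2}\log M\to0$. The functional $E$ is homogeneous of degree one, so the expression tends to $-\rho E(a)<0$, with $a$ uniform on $\{1,2\}$.

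The same rare stimuli contribute a term of order $M^{1/2}$ to the second moments. Hence $\rho_{\rm s}\to2\gamma/(1+\gamma^2)$. Take $M$ large, then $\epsilon$ small. ∎

### Proof of Theorem 2

*Decomposition.* The chain rule over responses gives $\Delta I=R+\sum_i\delta_i$, where

$$\delta_i=I(\theta;r_i|r_{<i})-I_i\ \ge\ I(x_i;r_i|r_{<i})-I(x_i;r_i)=I(x_i;r_{<i}|r_i)-J_i^{\rm s}.\tag{13}$$

*Lower bound.* Drop the index where possible, and write $\|\cdot\|$ for the root mean square. For a sub-Gaussian $f(x)$, the variational formula for relative entropy gives

$$D(P_{x|U}\|P_x)\ge\lambda(\langle f|U\rangle-\langle f\rangle)-\lambda^2/2 .$$

Optimizing $\lambda$ and averaging yields the known bound ${\rm Var}\langle f|U\rangle\le2I(x;U)$ [23]. Put $e=\langle f|r_i,r_{<i}\rangle-u$. Using this bound once unconditionally and once given $r_i$,

$$\|\langle f|r_{<i}\rangle\|^2\le B,\qquad\|e\|^2\le2I(x_i;r_{<i}|r_i).$$

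Let $\hat u=\langle u|r_{<i}\rangle$, so that $\langle u\hat u\rangle=\|\hat u\|^2=A\varrho^2$. We have $\langle eu\rangle=0$ and $\|\hat u-\varrho^2u\|^2=A\varrho^2(1-\varrho^2)$. Therefore

$$A\varrho^2=\langle f\hat u\rangle-\langle e(\hat u-\varrho^2u)\rangle\le\sqrt A\,\varrho\,\Big(\sqrt B+\sqrt{1-\varrho^2}\,\|e\|\Big).$$

The hypotheses give $\varrho\ge\varrho^*\ge\sqrt{B/A}$. Solving for $\|e\|$ and using (13),

$$2\delta_i\ \ge\ \frac{(\sqrt A\,\varrho-\sqrt B)^2}{1-\varrho^2}-B=\frac{(A+B)\,\varrho\,(\varrho-\varrho^*)}{1-\varrho^2}.$$

*Converse.* Fix target values $b=B/A$ and $\varrho$. Let $\theta=f_1=f_2=\xi$ be standard Gaussian, and let all noises be standard Gaussians independent of $\xi$.

If $\varrho<2\sqrt b/(1+b)$, take $r_1=g\sqrt b\,\xi+z_1$ and $r_2=g\xi+z_2$, with noise correlation $\varrho$. Then

$$e^{2I}-1=g^2\,\frac{1+b-2\varrho\sqrt b}{1-\varrho^2}<g^2(1+b)=e^{2I_{\rm sh}}-1 .$$

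In the remaining case, $b>1$ and $\varrho^2b\ge1$. Give the first neuron the two-component response

$$r_1=\big(g\xi+z,\ \ g\sqrt{\varrho^2b-1}\,\xi+z'\big),$$

and let $r_2=\varrho(g\xi+z)+\sqrt{1-\varrho^2}\,z''$, with $z,z',z''$ independent. The second response adds no information to the first, whereas its shuffled version does. So $\Delta I<0$.

In both cases $(B_2/A_2,\varrho_2)\to(b,\varrho)$ as $g\to0$. ∎

### Proof of Theorem 3

**Lemma 2.** *If $Z$ is binary, then for any $X$ and $Y$,*

$$I(X;Y)+I(X;Y|Z)\ \ge\ \tfrac14\,I(X;Z)\,I(Y;Z).$$

*Proof.* Assume $p=P(Z=1)\in(0,1)$, and put

$$\alpha=\frac{P(Z=1|X)-p}{\sqrt{p(1-p)}},\qquad\beta=\frac{P(Z=1|Y)-p}{\sqrt{p(1-p)}}.$$

Let $P$ be the law of $(X,Y)$, and $Q$ the product of its marginals. The mixture $Q'=\sum_zP(z)\,P_{X|z}\otimes P_{Y|z}$ has density $1+\alpha\beta$ with respect to $Q$. Convexity of relative entropy gives $I(X;Y|Z)\ge D(P\|Q')$. By Jensen's inequality and $\langle\alpha\beta\rangle_Q=0$,

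$$D(P\|Q)+D(P\|Q')\ge-2\log\big\langle\sqrt{1+\alpha\beta}\big\rangle_Q\ge\big\langle(\sqrt{1+\alpha\beta}-1)^2\big\rangle_Q .$$

For $y\ge-1$ we have $|\sqrt{1+y}-1|\ge\frac12\log(1+|y|)$. The function $\ell(s)=\log(1+e^s)$ is log-concave, since $\ell\ell''-\ell'^2$ has the sign of $\log(1+e^s)-e^s$. Therefore

$$(\sqrt{1+\alpha\beta}-1)^2\ge\tfrac14\log^2(1+|\alpha\beta|)\ge\tfrac14\log(1+\alpha^2)\log(1+\beta^2).$$

The average of the last expression under $Q$ factorizes. Finally, the inequality $D\le\log(1+\chi^2)$ gives $I(X;Z)\le\langle\log(1+\alpha^2)\rangle$, and likewise for $Y$. ∎

*Lower bound.* Apply Lemma 2 to $(X,Y,Z)=(x_i,r_{<i},r_i)$. With (13), it gives

$$\delta_i\ge\tfrac14I_i\,I(r_i;r_{<i})-2J_i^{\rm s}.$$

The chain rule also gives $I(r_i;r_{<i})=J_i^{\rm n}-\delta_i$. Solving for $\delta_i$ proves (8).

*Optimality.* Let $\theta=1$ with probability $\epsilon$, and $\theta=0$ otherwise. Neuron 1 spikes with probability $q$ if $\theta=0$, and $q(1+\lambda p)$ if $\theta=1$. Neuron 2 spikes with probability $p$ if $\theta=0$ and $r_1=0$, and is silent otherwise.

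As $\epsilon\to0$, the information in any of these responses is $\epsilon D(P_{\theta=1}\|P_{\theta=0})+O(\epsilon^2)$. Hence

$$\lim_{\epsilon\to0}\frac{\Delta I}\epsilon=\log\frac{1-p+pq}{1-p}+q(1+\lambda p)\log(1-p).$$

Taking $\epsilon\to0$, then $q\to0$, then $p\to0$, we find for $\lambda>1/2$

$$\Delta I\sim\epsilon qp^2(\tfrac12-\lambda),\qquad I_2\sim\epsilon p,\qquad J_2^{\rm n}\sim qp,\qquad J_2^{\rm s}\sim\tfrac12\epsilon q\lambda^2p^2 .$$

Thus $\Delta I<0$, while $I_2J_2^{\rm n}/J_2^{\rm s}\to2/\lambda^2$. This ratio approaches 8 as $\lambda\downarrow1/2$. ∎

## Appendix A: Vector drives and spike trains

Let each $\xi_i$ be a vector, with (G) and (L) otherwise unchanged. This covers a spike train over finitely many bins, driven by the time course of the filtered stimulus, when its likelihood is that of a log-concave generalized linear model with spike history [13].

After a linear change of coordinates, $\xi_i=Q_{{\rm s},i}^{1/2}\omega_i+\eta_i$. Here $\omega_i$ and $\eta_i$ are independent standard Gaussian vectors, and $Q_{{\rm s},i}^{1/2}\omega_i=\langle\xi_i|\xi_{<i}\rangle$. Define $\psi_i$ as before, and assume that $T_i=\langle\psi_i\psi_i^\top\rangle$ is invertible. Let $\zeta_i$ be the componentwise projection of $\psi_i$ on the closed span of the additive predictors. Set

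$$E_i=\langle(\psi_i-\zeta_i)(\psi_i-\zeta_i)^\top\rangle,\qquad Q_{{\rm n},i}=T_i^{1/2}E_i^{-1}T_i^{1/2}-\mathbb I\succeq0 .$$

Then

$$\Delta I\ \ge\ R+\frac12\sum_i\log\frac{\det(\mathbb I+T_iQ_{{\rm n},i})}{\det(\mathbb I+T_iQ_{{\rm s},i})}.\tag{A1}$$

In particular $\Delta I\ge0$ if $Q_{{\rm n},i}\succeq Q_{{\rm s},i}$ for all $i$.

*Proof.* Equation (10) is unchanged. The logarithmic gradient of the posterior of $\omega$ is now $-\omega+Q_{\rm s}^{1/2}\psi$, so $\langle\mathcal J\rangle=\mathbb I+Q_{\rm s}^{1/2}TQ_{\rm s}^{1/2}$. Stam's inequality and the concavity of $\log\det$ give $I(W;r_i)\le\frac12\log\det(\mathbb I+TQ_{\rm s})$.

As before, $\langle\hat\eta(\psi-\zeta)^\top\rangle=T$. Hence $E$ is invertible, and the matrix Cauchy–Schwarz inequality gives $\langle\hat\eta\hat\eta^\top\rangle\succeq TE^{-1}T$. The matrix $C={\rm Cov}(\hat\eta-\psi)=\langle\hat\eta\hat\eta^\top\rangle-T$ therefore satisfies $C\succeq T^{1/2}Q_{\rm n}T^{1/2}$. Lemma 1 with $v=1$, averaged over $(r_i,W)$, yields

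$$\Gamma\ge-\tfrac12\log\det(\mathbb I-C)\ge\tfrac12\log\det(\mathbb I+C)\ge\tfrac12\log\det(\mathbb I+TQ_{\rm n}).\qquad∎$$
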